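# On the Price of an Invisible Safeguard for the Perry-Shanno Method in Nonconvex Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perry-Shanno memoryless quasi-Newton (PSMQN) method needs a safeguard on nonconvex problems. We ask what guarantee is possible if the safeguard must never act on convex problems. Let $f$ have an $L$-Lipschitz gradient and initial gap at most $F$, let $T=LF/\varepsilon^2$, and count the Wolfe steps (with Armijo constant at most $1/2$) needed to bring the gradient norm below $\varepsilon$. Suppose the safeguard reads only the iterates, their function values and their gradients. If it never acts on strongly convex quadratics under exact line searches, then the best dimension-free bound has order $T^2$, and an angle test of Shanno attains it. If it never acts on smooth strongly convex functions, then no bound in terms of $T$ holds, even in the plane. In contrast, we give a safeguard that may compute two additional function values per iteration and has a bound of order $T$. On a convex function it never changes the iterates, and it uses only logarithmically many additional values in total. We also show that the cautious PSMQN method with threshold $m$ has worst-case order $TL/m$ when $m/L$ is small and $T$ is large.

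**Keywords:** Unconstrained Optimization, Nonconvex Optimization, Memoryless Quasi-Newton Method, Worst-Case Complexity

## 1. Introduction

This paper concerns the problem

$$\min\{f(x)\mid x\in R^n\},\tag{1.1}$$

where $f$ has a Lipschitz continuous gradient and need not be convex. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The PSMQN method of Perry [1] and Shanno [2] is the iteration

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-H(s_k,y_k)g_{k+1},\tag{1.2}$$

where

$$H(s,y)=\frac{s^Ty}{\|y\|^2}I+2\frac{ss^T}{s^Ty}-\frac{sy^T+ys^T}{\|y\|^2}.\tag{1.3}$$

The steplength $t_k>0$ satisfies the weak Wolfe-Powell (WWP) conditions

$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k.\tag{1.4}$$

Throughout, $0<\delta\le 1/2$ and $\delta<\sigma<1$. We call a step *exact* if it ends at the first stationary point of $f$ along the search ray.

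With exact steps on a strongly convex quadratic, PSMQN produces the conjugate gradient iterates. On nonconvex functions it can fail, as the examples of Powell [3], Dai [4] and Diao [5] show. Han, Liu and Yin [6] obtained convergence when $\|s_k\|\to0$. Huang, Wu and Yuan [7] proposed two safeguards. One adds a quartic term to the line search. The other is a cautious update in the spirit of Li and Fukushima [8], and its convergence was left open.

In the experiments of [7], the constants that activate these safeguards are $10^{-16}$ and $10^{-18}$, and the safeguarded and original methods have identical counts on most problems. The safeguards are thus almost invisible. This suggests the question studied here:

*If a safeguard is required to be completely invisible on convex problems, how good can its guarantee on nonconvex problems be?*

Let $L$ be a Lipschitz constant of $\nabla f$, let $f(x_1)-\inf f\le F$, and for $\varepsilon>0$ put

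$$T=\frac{LF}{\varepsilon^2},\qquad N=\sup\{K:\ \|g_k\|\ge\varepsilon\text{ for all }k\le K\}.\tag{1.5}$$

The benchmark is the classical bound $N\le T/(\delta(1-\sigma))$ for steepest descent with WWP steps. We call a safeguard *passive* if it reads only the iterates and the values and gradients there, as the usual restart and skipping tests do. Our results are as follows, with the lower bounds holding when $T$ exceeds an absolute constant.

1. Every passive safeguard that is invisible on strongly convex quadratics under exact steps has worst case $N=\Omega(\min\{n,T^2\})$. The angle test of Shanno [9] is such a safeguard, and with PSMQN it gives $N=O(T^2)$. The optimal dimension-free order is therefore $\varepsilon^{-4}$ (Theorems 3.2 and 4.1).
2. A passive safeguard that is invisible on all smooth strongly convex functions has no bound in terms of $T$, even for $n=2$ (Theorem 4.2).
3. If two additional function values may be computed per iteration, there is a safeguard that is invisible on all convex functions and has $N\le 2T/(\delta(1-\sigma))$. It does not need to know $L$ (Theorem 3.3).
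4. The cautious method of [7] with threshold $m$ converges, and its worst case has order $TL/m$ when $m/L$ is small (Theorems 3.1 and 4.3).

Several earlier works have related aims. Shanno [9] proved convergence under his test, but Zoutendijk's argument gives only a bound exponential in $T$ for it. Chan-Renous-Legoubin and Royer [10] obtained $O(\varepsilon^{-2})$ bounds for conjugate gradient methods by threshold tests, which can act on ill-conditioned quadratics. Neumaier, Kimiaei and Azmi [11] combined an $O(\varepsilon^{-2})$ bound with $n$-step termination on quadratics. Result 1 shows that for a passive rule with WWP steps such a bound cannot be uniform in $n$. Karimi and Vavasis [12] retained the conjugate gradient iterates on quadratics while obtaining optimal rates on convex functions. The idea of running a convex method until nonconvexity is certified is due to Carmon, Duchi, Hinder and Sidford [13]. We know of no earlier lower bound for the class of all invisible passive safeguards.

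Section 2 states the algorithms, Section 3 proves the upper bounds, and Section 4 constructs the worst-case examples.

## 2. Algorithms

**Definition 2.1** A *passive rule* is a deterministic rule that chooses $d_k$ from the data $(x_j,f(x_j),g_j)_{j\le k}$. It is *invisible* on a class of functions if, for every function in the class and every starting point, each $d_k$ is a positive multiple of the PSMQN direction (1.2) when all steps are exact.

We require invisibility only under exact steps, which makes the lower bounds stronger. The first algorithm is the cautious method of [7].

**Algorithm 1** (Cautious PSMQN method: CPSMQN)

Step 0: Choose $x_1$ and $m>0$. Put $H_1=I$, $d_1=-g_1$, $k=1$.

Step 1: Stop if $g_k=0$. Otherwise find $t_k$ satisfying WWP.

Step 2: Put $x_{k+1}=x_k+t_kd_k$. Stop if $g_{k+1}=0$.

Step 3: If $-g_k^Ts_k\ge m\|s_k\|^2$, put $H_{k+1}=H(s_k,y_k)$; otherwise put $H_{k+1}=H_k$. Put $d_{k+1}=-H_{k+1}g_{k+1}$.

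Step 4: Increase $k$ by one and return to Step 1.

This rule is passive, but it is not invisible on quadratics. With exact steps it reduces to steepest descent when all eigenvalues of the Hessian are below $m$. The next algorithm uses the test of [9], with $S_k=\sum_{j\le k}\|g_j\|^{-2}$.

**Algorithm 2** (PSMQN with the angle test: APSMQN)

Follow Algorithm 1, with Step 3 replaced as follows.

Step 3: Compute $d=-H(s_k,y_k)g_{k+1}$. If

$$\|d\|^2\le4S_{k+1}(g_{k+1}^Td)^2,\tag{2.1}$$

put $d_{k+1}=d$. Otherwise put $d_{k+1}=-g_{k+1}$.

The last algorithm is not passive. Define

$$\nu_k=\frac{\|y_k\|^2}{s_k^Ty_k},\qquad u_k=\frac{y_k}{\nu_k}.$$

The vector $u_k$ is the projection of $s_k$ on $y_k$. Hence $x_k$, $x_k+u_k$, $x_{k+1}$ and $x_{k+1}-u_k$ are the corners of a rectangle. We compare the values of $f$ on its two diagonals:

$$f(x_k+u_k)+f(x_{k+1}-u_k)\ge f(x_k)+f(x_{k+1}).\tag{2.2}$$

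**Algorithm 3** (PSMQN with the rectangle test: RPSMQN)

Follow Algorithm 1, with $\Lambda=0$ in Step 0 and Step 3 replaced as follows.

Step 3a: If $\nu_k>2\Lambda$, evaluate (2.2), and if it holds, put $\Lambda=\nu_k$.

Step 3b: If now $\nu_k\le2\Lambda$, put $d_{k+1}=-H(s_k,y_k)g_{k+1}$. Otherwise put $d_{k+1}=-g_{k+1}$.

## 3. Global Convergence

The following assumptions are in force in this section.

**Assumption A.** The function $f$ is bounded below, and $f(x_1)-\inf f\le F$.

**Assumption B.** For all $x,x'\in R^n$, we have $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$.

Under these assumptions a WWP step exists along every descent direction [14]. Define

$$\Delta_k=-g_k^Ts_k,\qquad c_k=\frac{\Delta_k}{\|g_k\|\|s_k\|},\qquad\omega_k=\frac{s_k^Ty_k}{\|s_k\|\|y_k\|}.$$

If the algorithm stops with $g_{k+1}=0$, we put $c_{k+1}=1$. By (1.4),

$$\sum_k\Delta_k\le F/\delta,\qquad s_k^Ty_k\ge(1-\sigma)\Delta_k>0.\tag{3.1}$$

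The first lemma is the Kantorovich inequality for the matrix (1.3), whose condition number is known from [16]. We include a direct proof.

**Lemma 3.1** Let $s^Ty>0$ and $H=H(s,y)$. Then $H$ is positive definite, and for every $g$,

$$g^THg\ge\frac{s^Ty}{\|s\|\|y\|}\,\|g\|\,\|Hg\|.\tag{3.2}$$

**Proof.** Put $\gamma=s^Ty/\|y\|^2$ and $\lambda=\|s\|^2/s^Ty$, so that $\gamma\le\lambda$. From (1.3),

$$Hy=s,\qquad Hs=2\lambda s-\lambda\gamma y.$$

Thus the symmetric matrix $M=H^2-2\lambda H+\lambda\gamma I$ annihilates $y$. It commutes with $H$, so it also annihilates $s$. On the orthogonal complement of $s$ and $y$ we have $H=\gamma I$ and $M=\gamma(\gamma-\lambda)I$. Hence $M$ is negative semidefinite, and

$$2\lambda g^THg\ge\|Hg\|^2+\lambda\gamma\|g\|^2\ge2\sqrt{\lambda\gamma}\,\|Hg\|\|g\|.$$

The first inequality gives positive definiteness. Dividing by $2\lambda$ gives (3.2). ∎

In particular, $c_{k+1}\ge\omega_k$ whenever $d_{k+1}$ is the PSMQN direction or $-g_{k+1}$.

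**Lemma 3.2** Every WWP step along a descent direction satisfies

$$\Delta_k\ge\frac{(1-\sigma)\|g_k\|^2}{L}\,\frac{c_k^2}{\omega_k}\tag{3.3}$$

and

$$\Delta_k\ge\frac{(1-\sigma)\|g_k\|^2}{\nu_k}\,\frac{c_k^2}{\omega_k^2}.\tag{3.4}$$

**Proof.** By Assumption B and the definitions,

$$\|s_k\|^2\ge\frac{\|s_k\|\|y_k\|}{L}=\frac{s_k^Ty_k}{L\omega_k},\qquad\|s_k\|^2=\frac{s_k^Ty_k}{\nu_k\omega_k^2}.$$

Substitute each relation into $\Delta_k^2=c_k^2\|g_k\|^2\|s_k\|^2$ and apply (3.1). ∎

The next lemma is a product argument of the kind used in [7, Lemma 3.3] and, for BFGS, in [17].

**Lemma 3.3** Let $b>0$, $v_1=1$ and $0<v_k\le1$. If $\Delta_k\ge b\,v_k/v_{k+1}$ for all $k\le K$, then $K\le F/(\delta b)$.

**Proof.** By (3.1) and the arithmetic-geometric mean inequality,

$$\frac{F}{\delta K}\ge\Big(\prod_{k=1}^K\Delta_k\Big)^{1/K}\ge b\Big(\frac{v_1}{v_{K+1}}\Big)^{1/K}\ge b.\qquad∎$$

**Theorem 3.1** Suppose that Assumptions A and B hold. Then Algorithm 1 either stops at a stationary point or satisfies $\lim_{k\to\infty}\|g_k\|=0$. Moreover,

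$$N\le\frac{T}{\delta(1-\sigma)}\max\Big\{1,\frac{L}{(1-\sigma)m}\Big\}.\tag{3.5}$$

**Proof.** Put $\theta=\min\{1,(1-\sigma)m/L\}$. Let $v_k=1$ before the first accepted update. Afterwards let $v_k=\omega_j$, where $(s_j,y_j)$ is the pair that defines $H_k$. Lemma 3.1 gives $c_k\ge v_k$. If the update at step $j$ is accepted, then

$$\omega_j\ge\frac{(1-\sigma)\Delta_j}{L\|s_j\|^2}\ge\frac{(1-\sigma)m}{L}.$$

Hence $c_k\ge v_k\ge\theta$ for all $k$. By (3.1) and (3.3), $\sum\|g_k\|^2<\infty$, which proves the first assertion.

We claim that every step satisfies

$$\Delta_k\ge\frac{(1-\sigma)\theta\|g_k\|^2}{L}\,\frac{v_k}{v_{k+1}}.\tag{3.6}$$

If the update is accepted, then $v_{k+1}=\omega_k$, and (3.6) follows from (3.3) and $c_k^2\ge\theta v_k$.

If the update is skipped, then $v_{k+1}=v_k$. When $\theta=1$ we have $c_k=1$, and (3.3) again gives (3.6). When $\theta<1$, the inequality $\|s_k\|^2>\Delta_k/m$ gives

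$$\Delta_k=\frac{c_k^2\|g_k\|^2\|s_k\|^2}{\Delta_k}>\frac{\theta^2\|g_k\|^2}{m}=\frac{(1-\sigma)\theta\|g_k\|^2}{L}.$$

This proves (3.6). Lemma 3.3 with $b=(1-\sigma)\theta\varepsilon^2/L$ yields (3.5). ∎

**Theorem 3.2** Algorithm 2 is passive and is invisible on strongly convex quadratics. Under Assumptions A and B it satisfies

$$N\le\frac{4T^2}{\delta^2(1-\sigma)^2}.\tag{3.7}$$

**Proof.** Passivity is clear. On a strongly convex quadratic with exact steps, PSMQN produces the conjugate gradient iterates [2,14]. The gradients are then mutually orthogonal, and $d_k$ is a positive multiple of $-\sum_{j\le k}g_j/\|g_j\|^2$. Therefore $\|d_k\|^2=S_k(g_k^Td_k)^2$, and (2.1) always holds.

Now let $f$ be general, and let $K\le N$ be finite. Every direction used by Algorithm 2, including $-g_k$, satisfies $\|d_k\|^2\le4S_k(g_k^Td_k)^2$. For $k\le K$ we have $S_k\le K/\varepsilon^2$, and so

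$$c_k\|g_k\|\ge\frac{\varepsilon}{2\sqrt K}.$$

Since $c_{k+1}\ge\omega_k$, inequality (3.3) gives

$$\Delta_k\ge\frac{(1-\sigma)\|g_k\|^2c_k}{L}\,\frac{c_k}{c_{k+1}}\ge\frac{(1-\sigma)\varepsilon^2}{2L\sqrt K}\,\frac{c_k}{c_{k+1}}.$$

Lemma 3.3 with $v_k=c_k$ yields $K\le2T\sqrt K/(\delta(1-\sigma))$, which is (3.7). ∎

The following lemma separates the two halves of the standard proof that the gradient of a smooth convex function is cocoercive [15, Theorem 2.1.5].

**Lemma 3.4** If $f$ is convex, then (2.2) holds. If (2.2) holds, then $\nu_k\le L$, whether or not $f$ is convex.

**Proof.** Note that $y_k^Tu_k=s_k^Ty_k=\nu_k\|u_k\|^2>0$. For convex $f$,

$$f(x_k+u_k)\ge f(x_{k+1})+g_{k+1}^T(u_k-s_k),$$

$$f(x_{k+1}-u_k)\ge f(x_k)+g_k^T(s_k-u_k).$$

The sum of these inequalities is (2.2), because $y_k^T(u_k-s_k)=0$.

For general $f$, Assumption B gives

$$f(x_k+u_k)\le f(x_k)+g_k^Tu_k+\tfrac L2\|u_k\|^2,$$

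$$f(x_{k+1}-u_k)\le f(x_{k+1})-g_{k+1}^Tu_k+\tfrac L2\|u_k\|^2.$$

Adding them and using (2.2), we obtain $0\le(L-\nu_k)\|u_k\|^2$. ∎

**Theorem 3.3** Suppose that Assumptions A and B hold. Then Algorithm 3 satisfies

$$N\le\frac{2T}{\delta(1-\sigma)}.\tag{3.8}$$

If $f$ is also convex, then Algorithm 3 coincides with PSMQN for every choice of WWP steps, and it computes at most $2+2\log_2(L/\nu_1)$ additional function values during the whole run.

**Proof.** By Lemma 3.4, $\Lambda\le L$ at all times. We claim that

$$\Delta_k\ge\frac{(1-\sigma)\|g_k\|^2}{2L}\,\frac{c_k^2}{c_{k+1}^2}.$$

If Step 3b selects the PSMQN direction, then $\nu_k\le2L$ and $c_{k+1}\ge\omega_k$, so the claim follows from (3.4). Otherwise $c_{k+1}=1$, and it follows from (3.3). Lemma 3.3 with $v_k=c_k^2$ gives (3.8).

If $f$ is convex, every test (2.2) succeeds, so Step 3b always selects the PSMQN direction. The first test sets $\Lambda=\nu_1$, and each later test more than doubles $\Lambda$. Since $\Lambda\le L$, there are at most $1+\log_2(L/\nu_1)$ tests, each costing two function values. ∎

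**Remark:** If $f$ is $\mu$-strongly convex, then $\nu_1\ge\mu$, so the additional cost is at most $2+2\log_2(L/\mu)$ function values. If $L$ is known and invisibility is required only for convex functions with that constant, then the passive test $\nu_k\le L$ can replace (2.2). The lower bounds in Theorems 4.1 and 4.2 arise because invisibility is required at every scale of curvature.

## 4. Worst-Case Examples

We first prescribe the iterates and gradients, and then fit a function to them. The fitting uses the following theorem of Wells [18] and Le Gruyer [19].

**Extension theorem.** Let $E\subset R^n$, $\phi:E\to R$ and $G:E\to R^n$. Suppose that for all $u,v\in E$,

$$\Big|\phi(u)-\phi(v)-\tfrac12(G(u)+G(v))^T(u-v)\Big|+\frac{\|G(u)-G(v)\|^2}{4L}\le\frac L4\|u-v\|^2.\tag{4.1}$$

Then there is a function $f$ on $R^n$ with $L$-Lipschitz gradient such that $f=\phi$ and $\nabla f=G$ on $E$.

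Put $L_0=6000$ and $T_0=24L_0^2$. In the proofs we may assume

$$\varepsilon=1,\qquad L=L_0,\qquad F=T/L_0.$$

Indeed, the general case follows on replacing each function $f$ constructed below by $(\varepsilon^2L_0/L)f(Lx/(\varepsilon L_0))$. This change preserves quadratics, strong convexity, exact steps, WWP steps and the PSMQN rays. It also preserves $T$, and it preserves the cautious test when $m/L$ is held fixed.

Given $(x_k,g_k)$ for $1\le k\le K+1$, where $K\le\infty$, let $x(\tau)$ and $G(\tau)$ be the piecewise linear interpolants with $x(k)=x_k$ and $G(k)=g_k$. We call the data a *chain* if

$$g_{k+1}^Ts_k=0,\qquad\Delta_k>0,\qquad\|s_k\|\le6,\qquad1\le\|g_k\|\le6,\tag{4.2}$$

$$\|x(\tau)-x(\tau')\|\ge|\tau-\tau'|/6.\tag{4.3}$$

Put $V=1+\sum_{k\le K}\Delta_k$.

**Lemma 4.1** For every chain with $V\le T/L_0^2$ there is a function $f$ satisfying Assumptions A and B such that

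$$f(x_1)=0,\qquad\nabla f(x(\tau))=G(\tau).$$

Each $s_k$ is an exact step for $f$ and satisfies WWP. If $K<\infty$, the level set $\{f\le f(x_1)\}$ is bounded.

**Proof.** On the polygon $\Gamma$ traced by $x(\tau)$, prescribe the gradient $G(\tau)$ and the value

$$\phi(\tau)=\int_1^\tau G(t)^Tx'(t)\,dt.$$

By (4.2), $\phi'(k+t)=-(1-t)\Delta_k$ for $0<t<1$. Hence $-V/2\le\phi\le0$. On the set $O$ of points at distance at least $\sqrt V$ from $\Gamma$, prescribe the value $1$ and the gradient $0$.

We verify (4.1) on $E=\Gamma\cup O$, writing $r=\|u-v\|$. There is nothing to check if both points lie in $O$.

Let $u=x(\tau)$ and $v=x(\tau')$, so that $|\tau-\tau'|\le6r$. Since $G$ is $12$-Lipschitz in $\tau$, the two gradients differ by at most $72r$. For $t$ between $\tau$ and $\tau'$,

$$\big\|G(t)-\tfrac12(G(\tau)+G(\tau'))\big\|\le6|\tau-\tau'|.$$

Integrating against $x'(t)$ bounds the first term of (4.1) by $36|\tau-\tau'|^2\le1296r^2$.

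Let $u\in\Gamma$ and $v\in O$, so that $r\ge\sqrt V\ge1$. The gradients differ by at most $6r$, and the first term of (4.1) is at most $1+V/2+3r\le5r^2$.

In both cases (4.1) holds, because $1296+72^2/(4L_0)\le L_0/4$. Let $f$ be the resulting extension. Every point outside $O$ lies within $\sqrt V$ of $\Gamma$, so

$$\inf f\ge-V/2-6\sqrt V-L_0V/2\ge-L_0V\ge-F.$$

The level set is disjoint from $O$, and is therefore bounded when $K<\infty$.

Finally, the formula for $\phi'$ shows that each step is exact and decreases $f$ by $\Delta_k/2$. Since $\delta\le1/2$, it satisfies WWP. ∎

Our first example is a nonconvex function that agrees with a convex quadratic along a whole conjugate gradient path. The quadratic is a weighted version of the tridiagonal example in [15].

**Theorem 4.1** Let $n\ge2$, and let $L,F,\varepsilon>0$ satisfy $T\ge T_0$. There are a point $x_1$ and a function $f$ on $R^n$, satisfying Assumptions A and B and having a bounded level set, with the following property. For every passive rule that is invisible on strongly convex quadratics, the run with exact steps satisfies WWP during its first $K$ steps, where $K$ is given by (4.4), and

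$$N\ge K+1\ge\min\Big\{n,\frac{T^2}{9L_0^4}\Big\}.$$

**Proof.** Let $e_1,\dots,e_n$ be the coordinate vectors. Put $x_1=0$ and

$$K=\min\Big\{n-1,\Big\lfloor\frac{T^2}{9L_0^4}\Big\rfloor\Big\},\qquad g_k=e_k,\qquad s_k=-\frac{e_1+\dots+e_k}{\sqrt k}.\tag{4.4}$$

Then (4.2) holds with $\Delta_k=1/\sqrt k$, and $V\le3\sqrt K\le T/L_0^2$.

To check (4.3), let $\tau<\tau'$ and choose the integer $j$ with $j<\tau'\le j+1$. For $\tau<t<\tau'$,

$$s_j^Ts_{\lfloor t\rfloor}=\sqrt{\lfloor t\rfloor/j}\ge\lfloor t\rfloor/j\ge\frac{t}{2\tau'}.$$

Since $\|s_j\|=1$, integration gives

$$\|x(\tau')-x(\tau)\|\ge\frac{\tau'^2-\tau^2}{4\tau'}\ge\frac{\tau'-\tau}{4}.$$

Thus the data form a chain. Let $f$ be given by Lemma 4.1.

Next put $e_{n+1}=0$ and $y_j=e_{j+1}-e_j$ for $j\le n$, and define

$$A=\sum_{j=1}^n\sqrt j\,y_jy_j^T,\qquad q(x)=e_1^Tx+\tfrac12x^TAx.$$

The vectors $y_j$ form a basis, so $q$ is strongly convex. The product $y_j^Ts_k$ equals $1/\sqrt k$ if $j=k$ and vanishes otherwise. Hence $As_k=y_k$, and therefore $\nabla q(x(\tau))=G(\tau)$. Since $q(x_1)=0$, the functions $q$ and $f$ have the same values and gradients on the whole polygon.

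The PSMQN directions along this chain are $d_1=s_1$ and, by (1.3),

$$d_{k+1}=\frac12\Big(s_k-\frac{e_{k+1}}{\sqrt k}\Big)=\frac12\sqrt{\frac{k+1}{k}}\;s_{k+1}.\tag{4.5}$$

So on $q$, an invisible rule with exact steps generates $x_1,\dots,x_{K+1}$. A passive rule receives the same data from $f$ as from $q$ at these points. By induction it chooses the same directions on $f$, and the exact steps again lead to $x_2,\dots,x_{K+1}$. All these points have $\|g_k\|=1$. ∎

Theorems 3.2 and 4.1 together determine the optimal dimension-free order $T^2$. Theorem 4.1 applies to every passive method that reproduces the conjugate gradient iterates on quadratics. Examples are the Fletcher-Reeves and Polak-Ribière methods, and BFGS and L-BFGS started from the identity, each with any restart or skipping test that does not act on quadratics.

The remaining examples are planar.

**Lemma 4.2** Let $z_1=-1,z_2,z_3,\dots$ be nonzero numbers with $z_{k+1}\ne z_k$ and $z_{k+1}/(z_{k+1}-z_k)>0$. Starting from $P_0=-\sqrt2$ and $\Delta_1=3/\sqrt2$, define

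$$\Delta_{k+1}=\frac{z_{k+1}}{z_{k+1}-z_k}\Delta_k,\qquad P_k=P_{k-1}-\frac{\Delta_k}{z_k},$$

$$g_k=z_k(-P_{k-1},1),\qquad s_k=(1,P_k).$$

Then $g_{k+1}^Ts_k=0$, $-g_k^Ts_k=\Delta_k>0$, and (4.3) holds. Each $s_k$ is a positive multiple of the PSMQN direction.

**Proof.** The two identities follow by substitution. Condition (4.3) holds because the first coordinate of each $s_k$ is $1$. Also $s_1=-g_1/\sqrt2$. For $k\ge1$,

$$s_{k+1}^Ty_k=-\Delta_{k+1}-z_k(P_{k+1}-P_{k-1})=\Delta_k-\Big(1-\frac{z_k}{z_{k+1}}\Big)\Delta_{k+1}=0.$$

The PSMQN direction satisfies $d_{k+1}^Ty_k=-g_{k+1}^Ts_k=0$ as well. In the plane, two descent directions orthogonal to the same nonzero vector are positive multiples of each other. ∎

The choice $z_k=(-1)^k$ gives a zigzag whose slope is halved at every step. An orbit of this kind underlies the nonconvex counterexample of Diao [5], and a related zigzag on a nonsmooth convex function is studied by Asl and Overton [20]. The additional fact needed here is that every finite part of the orbit also belongs to a smooth strongly convex function.

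**Theorem 4.2** Let $n=2$, and let $L,F,\varepsilon>0$ satisfy $T\ge T_0$. For every $K\le\infty$ there are a point $x_1$ and a function $f$ satisfying Assumptions A and B with the following property. For every passive rule that is invisible on the $C^\infty$ strongly convex functions with Lipschitz gradient, the first $K$ exact steps satisfy WWP, and $N\ge K$. For finite $K$ the level set is bounded.

**Proof.** Apply Lemma 4.2 with $z_k=(-1)^k$, and put $p_k=\sqrt2\,2^{-k}$. With a suitable choice of $x_1$ we obtain

$$\Delta_k=3p_k,\qquad P_k=(-1)^{k+1}p_k,$$

$$g_k=\big(-2p_k,(-1)^k\big),\qquad x_k=\big(k,\tfrac23(-1)^kp_k\big).$$

These data form a chain with $V<6$ for every $K\le\infty$. Lemma 4.1 gives a function $f$ with $f(x_k)=3p_k-3p_1$. For $l=i-j$,

$$\frac{f(x_i)-f(x_j)-g_j^T(x_i-x_j)}{p_j}=\Big(3-\frac23(-1)^l\Big)2^{-l}+2l-\frac73.\tag{4.6}$$

The right side equals $3/2$ for $l=1$ and is clearly positive for $l\ge2$. For $l\le-1$ it is at least $\frac73(2^{|l|}-1)-2|l|>0$. So (4.6) is positive whenever $i\ne j$.

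Fix a finite $K'\le K$ and consider

$$h_0(x)=\max_{j\le K'+1}\Big\{f(x_j)+g_j^T(x-x_j)+\frac\mu2\|x-x_j\|^2\Big\}.$$

By (4.6), for sufficiently small $\mu>0$ only the $i$th term is active near $x_i$. Moreover, $h_0-\frac\mu2\|x\|^2$ is convex and piecewise affine.

Convolve $h_0$ with a smooth even probability density of sufficiently small support. The result is $C^\infty$, is $\mu$-strongly convex, and has a bounded Hessian. Near each $x_i$ it equals the $i$th term plus a constant independent of $i$. Subtracting that constant gives a function $h$ with

$$h(x_i)=f(x_i),\qquad\nabla h(x_i)=g_i\qquad(i\le K'+1).$$

By Lemma 4.2, an invisible rule with exact steps generates $x_1,\dots,x_{K'+1}$ on $h$. A passive rule then does the same on $f$. Since $K'$ was arbitrary and $\|g_k\|\ge1$, the theorem follows. ∎

Finally, we show that the dependence on $m$ in (3.5) is sharp.

**Theorem 4.3** Let $n=2$, $T\ge T_0$ and $0<m\le L/(10L_0)$. There are a function satisfying Assumptions A and B, with a bounded level set, and a run of Algorithm 1 on it such that

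$$N\ge\frac{1}{240L_0^3}\,\frac{TL}{m}.$$

**Proof.** In our normalization $m\le1/10$. Since $3p_2>1$, there is an even $J\ge2$ with $10m\le3p_J<40m$. Let $\varphi=(1+\sqrt5)/2$. Take $z_k=(-1)^k$ for $k\le J$, and continue with period four:

$$z_J,z_{J+1},z_{J+2},\ldots=1,\ \varphi,\ -1,\ -\varphi,\ 1,\ldots$$

From index $J$ on, the factors $z_{k+1}/(z_{k+1}-z_k)$ are alternately $\varphi^2$ and $\varphi^{-2}$. Hence $\Delta_k\ge\Delta_J=3p_J$ for all $k$, and $\Delta_k\le3\Delta_J$ for $k\ge J$.

For $k>J$, the quotients $\Delta_k/(z_k\Delta_J)$ repeat the values $\varphi,-1,-\varphi,1$. Their partial sums have absolute value at most $\varphi$, so $|P_k|\le p_J+\varphi\Delta_J<3$. The bound $|P_k|<3$ is immediate for $k\le J$. Thus $\|s_k\|^2\le10$ and $1\le\|g_k\|\le\varphi\sqrt{10}<6$, and the data form a chain.

Put $K=\lfloor T/(240L_0^2m)\rfloor\ge1$. Then

$$V\le6+120mK\le T/L_0^2,$$

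so Lemma 4.1 applies. For every $k\le K$ we have $\Delta_k/\|s_k\|^2\ge\Delta_J/10\ge m$. Algorithm 1 therefore accepts every update, and by Lemma 4.2 it follows the chain when it takes exact steps. Continue the run afterwards with any WWP steps. Then $N\ge K+1$, which is the stated bound because $L=L_0$. ∎

**Remark:** The restrictions in the lower bounds deserve three comments.

First, the dimension in Theorem 4.1 must grow with $T$. A passive rule may run PSMQN for $n$ iterations and use steepest descent thereafter. This rule is invisible on quadratics and has $N\le n+T/(\delta(1-\sigma))$.

Second, the proof of Theorem 4.1 also covers rules that read values and gradients at trial points on the polygon. By (4.5), these points include the unit PSMQN step from the second iteration on. The proof does not cover rules that read data off the polygon, and Theorem 3.3 shows that such data can remove the obstruction.

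Third, the nonconvergent run in Theorem 4.2, with $K=\infty$, is unbounded. For bounded level sets we have proved only that no bound in terms of $T$ exists. We do not know whether a passive rule that is invisible on all smooth strongly convex functions can converge on every such problem.
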